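\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\def\le{\leqslant} \def\ge{\geqslant} \def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Classification of ascending extremals and unbounded re-ignition in the Goddard problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Goddard problem with variable mass, bounded thrust, constant gravity, quadratic drag and exponential atmosphere, for a rocket whose maximal thrust exceeds its weight. We prove that every extremal with nonnegative velocity is of one of five types and has at most four switching points, and that each type is optimal for some data. When the flight time is fixed and the velocity may be negative, no finite list of types exists. Namely, let the maximal thrust be at least twice the initial weight, let the flight time lie in an explicit interval, and let the inverse scale height $\beta$ of the atmosphere tend to infinity. Then every optimal rocket repeatedly falls onto the dense layers of air and re-ignites. The number of its hops above a specified small height has the exact order $(\beta/\ln\beta)^{1/4}$.
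\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{probl}
\left\{\begin{aligned}
&\dot h=v, && h(0)=0, && h(T)\to\max,\\
&\dot v=\frac{u-D(h,v)}{m}-1, && v(0)=0, && v(T)\ \text{is free},\\
&\dot m=-u, && m(0)=m_0, && m(T)\ge m_T,\\
&0\le u\le1,
\end{aligned}\right.
\end{equation}
where
$$
D=\rho(h)\,v|v|,\qquad \rho(h)=ke^{-\beta h},\qquad k,\beta>0,\qquad 0<m_T<m_0<1.
$$
The variables $h,v,m$ are the height, velocity and mass of a rocket, $u$ is its thrust, and $D$ is the drag. Units are chosen so that the exhaust speed, the gravity and the maximal thrust equal one. Thus $1/m_0$ is the initial ratio of thrust to weight, and $1/\beta$ is the scale height of the atmosphere. The time $T$ is fixed unless stated otherwise. There is no ground on which the rocket could wait.

The problem goes back to Goddard \cite{G}. Vertical ascent with unbounded thrust was treated by Tsien and Evans \cite{TE} and Garfinkel \cite{Ga}, and the sequence of arcs under a thrust bound by Munick \cite{Mu}. The familiar program is full thrust, a singular arc, and coasting. Tsiotras and Kelley found programs with a second arc of full thrust for transonic drag laws \cite{TK1} and for constrained flight time \cite{TK2}. Intermediate coasting appears for rockets with two stages \cite{Sh}. For nonvertical flight see \cite{BMT}.

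Our starting point is the paper of Dmitruk and Samylovskiy \cite{DS}. They fix the flight time and allow negative velocities, in a model where the acceleration depends neither on the mass nor on the height. They obtain a finite list of possible types of extremals. In some of these the rocket falls with the engine off and ignites afterwards, and their optimality is left open. They also doubt that an analytic list of types can be given for the original problem. We take up both matters in the unsimplified model (\ref{probl}). The answer depends on whether the rocket descends.

\begin{enumerate}[1)]
\item For extremals with $v\ge0$ there is a complete list, valid for all admitted values of the parameters. It has five types, the longest being full--singular--full--singular--coast, and none of them can be omitted (Theorem \ref{thA}). The list covers all optimal trajectories when the flight time is free or only bounded from above.

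\item With descents allowed, the number of switchings of optimal controls is unbounded. Let $m_0\le1/2$, let $T$ lie in the interval (\ref{T12}) below, fix $k$, and let $\beta\to\infty$. Then every optimal trajectory has, up to constant factors, $(\beta/\ln\beta)^{1/4}$ ascents through the layer $\beta^{-3/4}\le h\le2\beta^{-3/4}$, and the engine is switched off between any two of them. We also find the limit of the optimal height and the exact order of convergence (Theorem \ref{thB}).
\end{enumerate}

The reason for the second result is as follows. A rocket that must be high at a late moment has first to spend time in the air. Dense air stops a fall at no cost in fuel, so hopping is cheaper than hovering. Since the rocket becomes lighter, several short hops last longer than one long hop with the same fuel. On the other hand, each return from the dense layers wastes a time of order $\eps=\sqrt{\ln\beta/\beta}$. With $N$ hops the total loss is of order $1/N+N\eps$.

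To our knowledge, both theorems are new. The formula for the singular control and the absence of intermediate coasting during ascent belong to the classical theory, and we reprove them. The advantage of oscillating regimes over steady ones is known for aircraft cruise \cite{Sp}. The idea of counting the oscillations of a minimizer by matching upper and lower bounds is familiar from singularly perturbed variational problems \cite{M}.

\section{Preliminaries}

Put $z=\ln(m_0/m)$ and $a=D/m$. Then
\begin{equation}\label{vz}
\dot v=\dot z-a-1,\qquad 0\le\dot z\le1/m.
\end{equation}
Hence $-t\le v\le z$, and an optimal trajectory exists by Filippov's theorem. We write $x^+=\max(x,0)$.

\begin{definition}
An \emph{ascent} (a \emph{descent}) is a maximal time interval on which $v>0$ (respectively, $v<0$). A trajectory without descents is called \emph{ascending}.
\end{definition}

\begin{lemma}\label{drag}
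On an ascent we have $D<1$. If the ascent begins at a height $h'$, then the integral of $a$ over it is at most $2\sqrt{\rho(h')}/(\beta m_T)$.
\end{lemma}

\begin{proof}
Initially $D=0$. Whenever $D$ is close to $1$, both $v$ and $\rho$ decrease, so this value is not reached. Therefore $a\le\sqrt\rho\,v/m_T$, and it remains to integrate.
\end{proof}

\begin{lemma}\label{free}
If the flight time is free or only bounded from above, then optimal trajectories exist and all of them are ascending.
\end{lemma}

\begin{proof}
Take a trajectory on $[0,T]$ that has a descent. We replace descents by hovering. Define a new time $s$ by $ds=dt$ where $v\ge0$ and $ds=dz$ where $v<0$. By (\ref{vz}), the increment of $z$ on a descent does not exceed its duration, so $s(T)\le T$.

The quantities $m$, $\hat v=v^+$ and $\hat h=\int v^+dt$ are Lipschitz functions of $s$. The control $\hat u=-dm/ds$ equals $u$ or $m$, and so it is admissible. Since $\hat h\ge h$,
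$$
\frac{d\hat h}{ds}=\hat v,\qquad \frac{d\hat v}{ds}\le\frac{\hat u-\rho(\hat h)\hat v^2}{m}-1.
$$
The system for $(h,v)$ with the drag $\rho(h)(v^+)^2$ is quasimonotone. By the comparison theorem, its solution with the control $\hat u$ dominates $(\hat h,\hat v)$. This solution is thus an ascending trajectory of (\ref{probl}), and it ends strictly above $h(T)$.

By (\ref{vz}), an ascending trajectory lasts at most $\ln(m_0/m_T)$. Existence now follows from Filippov's theorem.
\end{proof}

\section{Maximum principle for problem (\ref{probl})}

Let $p,q,r$ be the costates of $h,v,m$, and put $Q=q/m$, $\sigma=Q-r$. The Pontryagin function is
$$
H=pv-Q(D+m)+\sigma u.
$$
An admissible process is an \emph{extremal} if there are numbers $\alpha_0,\alpha\ge0$, not both zero, and Lipschitz costates such that
\begin{enumerate}[(a)]
\item $\dot p=-\beta QD,\quad \dot q=-p+QD_v,\quad \dot r=Q(u-D)/m$;
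\item $p(T)=\alpha_0,\quad q(T)=0,\quad r(T)=\alpha,\quad \alpha\,(m(T)-m_T)=0$;
\item $u=1$ where $\sigma>0$, and $u=0$ where $\sigma<0$;
\item $H$ is constant.
\end{enumerate}
Every optimal process is an extremal. This includes the processes of Lemma \ref{free}, each being optimal for its own duration.

If $\alpha_0=0$, then $p=q=0$ and $\sigma=-\alpha<0$. Hence no fuel is used, contrary to (b). So we take $\alpha_0=1$. Then $p$ and $q$ never vanish together, and (d) becomes
\begin{equation}\label{H}
pv-Q(D+m)+\sigma^+\equiv v(T).
\end{equation}

\section{Analysis of the maximum principle}

Introduce the functions
$$
E=D+D_v,\qquad \Delta(v)=v^2+4v+2,\qquad b(v)=\frac{(1+v)(2+\beta v^2)}{\Delta(v)},\qquad u_s=D+mb.
$$
By (a), the function $n=m\dot\sigma$ equals $QE-p$, and
$$
\dot n=\frac Em\,n+Q\big[(E+E_v)(\dot v+1)-E_v-\beta(vE-D)\big].
$$
For $v>-1/2$, $v\ne0$, this reads
\begin{equation}\label{n}
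\dot n=\frac Em\,n+\operatorname{sign}(v)\,Q\rho\,\Delta\,\frac{u-u_s}{m},
\qquad\text{where}\quad \frac{u-u_s}{m}=\dot v+1-b.
\end{equation}
Almost everywhere on the set $\{\sigma=0\}$ we have $n=\dot n=0$. There $Q\ne0$, because $p=QE$. So, for these values of $v$, the singular control is $u=u_s$, and it gives $\dot v=b(v)-1$.

\begin{prop}\label{arcs}
Every ascent of an extremal contains an interval with $u=1$. Every descent contains an interval with $u=0$.
\end{prop}

\begin{proof}
Note that $b(0)=1$. If $\sigma\le0$ on a whole ascent, then $\dot v\le C|v|$ near its beginning. If $\sigma\ge0$ on a whole descent, then $\dot v\ge-C|v|$ near its beginning, since $m<1$. In either case $v$ could not leave zero.
\end{proof}

In the rest of this section the extremal is ascending.

\begin{prop}\label{tb}
We have $q>0$ on $[0,T[$, $v>0$ on $]0,T[$, and $\sigma(0)>0$. There is $t_b\in\,]0,T]$ such that $\sigma\ge0$ on $[0,t_b]$, $\sigma(t_b)=0$, and $\sigma<0$ on $]t_b,T]$.
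\end{prop}

\begin{proof}
Move backwards from $T$. As long as $q\ge0$, we have $p\ge1$, and so $\dot q<0$ at any zero of $q$. Hence $q>0$ before $T$.

If $v(t)=0$ with $t<T$, then (\ref{H}) gives $\sigma(t)\ge q(t)>0$, whence $\dot v(t)=1/m-1>0$. This is possible only at $t=0$.

Let a component of $\{\sigma<0\}$ begin at $t'$. Then $n(t')\le0$, and $u=0<u_s$ on this component. By (\ref{n}), $n<0$ on it, so it extends to $T$. Finally, $\sigma(T)=-\alpha\le0$.
\end{proof}

Thus, almost everywhere on $[0,t_b]$, either $u=1$ or $u=u_s\le1$. The number of arcs depends on how often $u_s$ crosses the level $1$.

\subsection*{Some properties of the function $b$}

For $v>0$ define
$$
\mu=b\,\frac{2v+3}{v+1},\qquad \Omega=\frac{b'(b-1)-b^2}{\mu},\qquad
W=(b-1)\Omega'-\Omega^2+\frac{b\,\Omega}{v+1}.
$$
The inequality $b>1$ means $\beta v(1+v)>v+2$, so it defines a half-line.

\begin{lemma}\label{alg}
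The set $J=\{v>0:\Omega(v)>0\}$ is an interval, possibly empty. On $J$ we have $b>1$ and $\beta v>1+\Omega$. There is $v^\circ\in[0,\infty]$ such that, on $J$, $W>0$ for $v<v^\circ$ and $W<0$ for $v>v^\circ$.
\end{lemma}

\begin{proof}
Write $b=b_0(1+\beta v^2/2)$ with $b_0=2(1+v)/\Delta$. Then
$$
P:=\frac{b'}{b}=\frac1X-\frac1Y,\qquad X=\frac v2+\frac1{\beta v},\qquad
Y=\frac{(1+v)\Delta}{v^2+2v+2}.
$$
Here $X$ is convex, and $Y''=-4v(v^2+6v+6)/(v^2+2v+2)^3\le0$. Since $Y'(\infty)=1$ and $Y(0)=1$, we get $Y'\ge1$ and $Y\ge1+v$. Also $1/(1+v)\le b_0\le1$.

If $b\le1$, then $b'(b-1)\le b/Y\le bb_0\le b^2$. Hence $b>1$ and $P>0$ on $J$. As $\mu>b$ and $b'\le\beta v$, on $J$ we have $\Omega<b'-b<\beta v-1$.

The set $\{P>0\}=\{X<Y\}$ is an interval. On it,
$$
1/P=X+X^2/(Y-X)
$$
is convex in $v$, because the right side is convex in $(X,Y)$, increases in $X$ and decreases in $Y$. On the interval $\{b>1,\ P>0\}$ put $\gamma=1-1/b$ and $L=1/(\gamma P)$. Then
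$$
G:=\gamma L'=\Big(\frac1P\Big)'-\frac1{b-1},\qquad G'\ge\frac{b'}{(b-1)^2}>\gamma'>0.
$$
Consequently $J=\{L<1\}$ is an interval. Substitution of $\Omega=\dfrac{b(1-L)(v+1)}{L(2v+3)}$ into $W$ gives
$$
\frac{L(1-L)}{b\,\Omega}\,W=F-G,\qquad F=\kappa(1-L)(1-L+BL),
$$
where
$$
\kappa=\frac{v+2}{2v+3},\qquad B=\frac{2v+3}{v+1}+\frac{\gamma}{(v+1)(v+2)}\in\,]2,\,3.5].
$$
It suffices to show that $(F-G)'<0$ at every zero of $F-G$ in $J$.

\emph{Case $L\ge0.3$.} Regard $F$ as a function of $(v,\gamma,L)$. Then $F_v<0$, $F_\gamma<1$, and $F_L=\kappa[B(1-2L)-2(1-L)]\le0$. At a zero we have $G=F>0$, so $L'>0$. Thus $(F-G)'<\gamma'-G'<0$.

\emph{Case $L<0.3$.} We show that there are no zeros. Since $L>1/P>v/2$, we have $v<0.6$. Next, $1/(b-1)\ge1-\gamma$, and $B>2.85$ when $\gamma$ is replaced by $1$. Therefore
$$
F+\frac1{b-1}\ge\kappa(1-L)(1+1.85L)\ge\kappa(1+0.295L)\ge\kappa\Big(1+\frac v7\Big)>0.66.
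$$
The last inequality is equivalent to $v^2-0.24v+0.14>0$.

Put $x=\beta v^2/(2+\beta v^2)$ and $j=v/(2Y)$. Then $P=2(x-j)/v$ and $j<x<1$. Moreover $j\le1/7$, since this is equivalent to $5v^3+4v^2+2v\le4$. Using $Y'\ge1$, we get
$$
\Big(\frac1P\Big)'\le\frac{x^2-x/2-j^2}{(x-j)^2}.
$$
The polynomial $x^2-x/2-j^2-0.66(x-j)^2$ is convex in $x$ and negative at $x=j$. At $x=1$ it increases in $j\in[0,1/7]$ up to the value $-0.26/49$. Hence $(1/P)'<0.66$, and so $F>G$.
\end{proof}

\subsection*{Crossing the level $u_s=1$}

\begin{lemma}\label{cross}
The set of $t\in\,]0,t_b[$ with $u_s(t)>1$ is an interval or is empty.
\end{lemma}

\begin{proof}
Put $y=u_s-1$ and $\Xi=\Omega(v)-a$. We use the identities
$$
\frac{\dot D}{D}=\frac{2\dot v}{v}-\beta v,\qquad \dot z=\dot v+1+a,\qquad
\beta v-\frac{2(b-1)}{v}=b\,\frac{v+2}{v+1}.
$$
The first and the third give $\dot y=\mu m\Xi+(u-u_s)(2a/v+b'-b)$. Since $|u-u_s|\le|y|$,
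\begin{equation}\label{y}
\dot y=c_1y+\mu m\,\Xi.
\end{equation}
For $v\in J$ the same identities give
\begin{equation}\label{Xi}
\dot\Xi=c_2\Xi+\frac1{b-1}\Big[\dot v\,W+\Omega\,(\beta v-1-\Omega)\,\frac{u_s-u}{m}\Big].
\end{equation}
Here $c_1(t),c_2(t)$ are locally bounded. Note that $u_s-u=y$ where $y>0$, and $u_s-u\le0$ elsewhere.

Let $]t_1,t_2[$ be a component of $\{y>0\}$ with $t_2<t_b$. We must show that $y\le0$ after $t_2$. As $y(0)=m_0-1<0$, we have $t_1>0$. By (\ref{y}), $\Xi(t_1)\ge0$, $\Xi(t_2)\le0$, and $\Xi>0$ somewhere in between. In particular, $v(t_1)\in J$, so $b>1$ at $t_1$.

We claim that $v$ increases on $[t_1,t_b]$. As long as $b>1$, we have $\dot v\ge b-1>0$ on $\{y\le0\}$. On a component of $\{y>0\}$ we have $u=1$, and $\dot v$ starts from the value $b-1>0$. It cannot reach zero, where $\ddot v=\beta va+1/m>0$. So $v$ increases, and the inequality $b>1$ persists.

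If $v(t_2)\le v^\circ$, then (\ref{Xi}) and Lemma \ref{alg} give $\dot\Xi\ge c_2\Xi$ at those points of $]t_1,t_2[$ where $\Xi>0$. Then $\Xi(t_2)>0$, which is false. Hence $v>v^\circ$ on $[t_2,t_b]$, and there $W<0$ whenever $\Xi>0$. Now (\ref{y}) and (\ref{Xi}) yield
$$
\frac d{dt}(y^++\Xi^+)\le C\,(y^++\Xi^+)
$$
on compact parts of $[t_2,t_b[$. The function $y^++\Xi^+$ vanishes at $t_2$, so it remains zero.
\end{proof}

\section{Classification of ascending trajectories}

As in \cite{DS}, we describe a control by listing its values on consecutive intervals.

\begin{prop}\label{types}
An ascending extremal has one of the types
$$
\begin{array}{lll}
\mathrm{A}:\ (1),\qquad & \mathrm{B}:\ (1,0),\qquad & \mathrm{C}:\ (1,u_s,0),\\[3pt]
\mathrm{D}:\ (1,u_s,1,0),\qquad & \mathrm{E}:\ (1,u_s,1,u_s,0).
\end{array}
$$
In the types $\mathrm B$--$\mathrm E$ all the fuel is used.
\end{prop}

\begin{proof}
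By (\ref{n}), the derivative of $\tilde n=n\exp(-\int E/m\,dt)$ has the sign of $u-u_s$. At a zero of $\sigma$ inside $]0,t_b[$ we have $n=0$. If $u_s>1$ at such a point, then $\sigma$ becomes negative, which is impossible. So the interval of Lemma \ref{cross} lies in a single component of $\{\sigma>0\}$.

On any component of $\{\sigma>0\}$ other than the initial one, $\sigma$ vanishes at both ends and $\tilde n$ vanishes at the left end. Hence $\tilde n$ cannot be nondecreasing, and $u_s>1$ somewhere on this component. Thus there is at most one such component. On the rest of $[0,t_b]$ we have $\sigma=0$ and $u=u_s$.

If $t_b<T$, this gives the types B--E. In this case $\alpha=-\sigma(T)>0$, so $m(T)=m_T$. If $t_b=T$, then $r(T)=0$, and $\dot r>0$ because $u-D\ge\min(1-D,mb)>0$. Then $r<0$ and $\sigma>0$ on $[0,T[$, which is type A.
\end{proof}

\begin{prop}\label{occur}
Each of the types $\mathrm A$--$\mathrm E$ is optimal for some values of the parameters.
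\end{prop}

\begin{proof}
If the flight time is bounded by $m_0-m_T$, then Lemma \ref{free} and Proposition \ref{types} leave only type A.

Now let the flight time be free. An optimal trajectory has $v(T)=0$, which excludes type A. At a zero of $\sigma$, relation (\ref{H}) gives $vn=q\,((1+v)a-1)$. Hence the function
$$
\Sigma=\ln\big((1+v)a\big)
$$
is zero on singular arcs and nonpositive at the end of every arc of full thrust.

Fix numbers $B,K,l>0$, take $m_0=B/\beta$, $k=Km_0$, $m_T=m_0e^{-l}$, and let $\beta\to\infty$. Then $z(t_b)=l$ and
$$
\Sigma=\ln K+z-\beta h+\ln\big(v^2(1+v)\big).
$$
Under full thrust, $dv/dz=1-D-m\to1$ and $d(\beta h)/dz=Be^{-z}v\le Bze^{-z}$. So $\beta h$ grows by at most $B$ along such an arc. On singular arcs, the equality $\Sigma=0$ keeps $v$ away from zero and gives $a\le1$. There $b\to\infty$ and $dv/dz=(b-1)/(b+a)\to1$. Thus, uniformly on $[0,t_b]$,
$$
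v-z\to0,\qquad u_s-B\omega(z)\to0,\qquad\text{where}\quad\omega(z)=z^2(1+z)e^{-z}/\Delta(z).
$$

If $K=e^{-2}$ and $l=1$, then $\Sigma<0$ throughout, and the type is B.

Let $K=e^{12}$, $B\le10$, $l\ge1$, and let $\beta$ be large. On the initial arc of full thrust, $z\ge1/2$ would imply $\Sigma>0$. So this arc ends at some $z<1/2$, and a singular arc follows.
\begin{enumerate}[1)]
\item Let $B=1$, $l=1$. Then $u_s<1$ throughout, and the type is C.
\item Let $B=10$, $l=1$. Since $10\,\omega(1)=20/(7e)>1$, we have $u=1$ just before $t_b$. The type is D.
\item Let $B=10$, $l=12$. Again there is a second arc of full thrust, and it starts with $z<1$ and $\Sigma=0$. If it lasted until $t_b$, we would get $\Sigma(t_b)\ge11-10>0$. So the type is E.
\end{enumerate}
All these trajectories are also optimal in (\ref{probl}) for their own duration.
\end{proof}

Lemma \ref{free} and the two propositions give our first result.

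\begin{theorem}\label{thA}
Let $0<m_T<m_0<1$ and $k,\beta,T>0$. Every extremal of problem (\ref{probl}) with $v\ge0$ has one of the types $\mathrm A$--$\mathrm E$, and so has at most four switching points. The same holds for every optimal trajectory if the flight time is free or only bounded from above. Each of the five types is optimal for some values of the parameters.
\end{theorem}

\section{Case of a long flight}

From now on $m_0\le1/2$. Put
$$
f=1-m,\qquad l(m)=\ln\frac m{m_T},\qquad S(m)=\int_m^{m_0}\big(1+\sqrt{1-s}\,\big)\frac{ds}{s},
$$
so that $dS=(1+\sqrt f\,)\,dz$. We assume that
\begin{equation}\label{T12}
\big(1+\sqrt{1-m_0}\,\big)\,l(m_0)<T<S(m_T),
\end{equation}
and that $1/\beta\le k\le3\beta\ln\beta$. The latter holds for any fixed $k$ if $\beta$ is large. The letters $c,C$ denote positive constants depending only on $m_0,m_T,T$, and $\beta$ is always large in terms of these three numbers. Put
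$$
\eps=\sqrt{\ln\beta/\beta},\qquad \eta=\beta^{-3/4}.
$$

\begin{definition}
A \emph{hop} is an ascent that begins at a height $h\le\eta$ and reaches a height $h\ge2\eta$.
\end{definition}

\subsection{Flight in vacuum}

Let a rocket of mass $m$ start from rest in vacuum and burn all its fuel at full thrust. By (\ref{vz}), this maximizes its velocity at every moment. The apogee is reached at the time $l=l(m)$ and equals
$$
A(m)=m-m_T-ml+l^2/2.
$$
At a time $\tau\ge l$ the height is $A(m)-(\tau-l)^2/2$. Note that $A'=lf/m$ and
\begin{equation}\label{apogee}
A-fl^2/2=m\,(1-l+l^2/2-e^{-l})>0\qquad\text{for } l>0.
\end{equation}

We shall see that, up to a small error, $S(m)$ is the longest time for which the final start can be postponed by burning the mass $m_0-m$. Accordingly, put
$$
\nu(m)=T-S(m)-l(m),\qquad \Gamma(m)=A(m)-\tfrac12\big(\nu(m)^+\big)^2.
$$
Then $\nu'=\sqrt f/m$ and $\Gamma'=(l\sqrt f-\nu^+)\sqrt f/m$. The function $l\sqrt f-\nu$ has the derivative $-l/(2\sqrt f)$. By (\ref{T12}), it is positive at $m_T$ and negative at $m_0$. Hence $\Gamma$ has a unique maximum point $m_*\in\,]m_T,m_0[$, which is determined by
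\begin{equation}\label{mstar}
S(m_*)+\big(1+\sqrt{1-m_*}\,\big)\,l_*=T,\qquad l_*=l(m_*).
\end{equation}
At this point $\nu(m_*)>0$, and the maximum is
\begin{equation}\label{hstar}
h_*=m_*(1-l_*+l_*^2/2)-m_T>0.
\end{equation}

\subsection{Additional properties of ascents and descents}

This subsection concerns arbitrary admissible trajectories, of any duration. Put
$$
R=\rho/m,\qquad \xi=\ln\frac{\beta}{2R},\qquad\text{so that}\qquad a=Rv|v|,\qquad \dot\xi=\beta v-\dot z.
$$
Define increasing $C^1$ functions $\chi(\xi)$ and $\Pi(\xi)$ by
$$
\begin{array}{lll}
\beta\chi=2e^{\xi}, & \Pi=(4-2e^{-\xi/2})/\sqrt\beta & \text{for }\xi\le0,\\[3pt]
\beta\chi=4+\xi-(2+\xi)e^{-\xi},\quad & \Pi=\sqrt{2\chi} & \text{for }\xi\ge0.
\end{array}
$$
Let $\Pi_0=\Pi(0)=2/\sqrt\beta$ and $\Theta=\sqrt{2\chi}-\Pi$. For $\xi\le0$ we have
\begin{equation}\label{low}
R\chi=1,\qquad \beta\chi'=\frac\beta R,\qquad \beta\Pi'=\sqrt{2R},\qquad
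\beta\Theta'=-\Big(2-\frac\beta R\Big)\sqrt{\frac R2}\le0.
\end{equation}
For $\xi\ge0$ we have $\Theta=0$ and $\beta\chi\le2+2\xi$, so
\begin{equation}\label{up}
R\chi\le\beta\chi'-1=(1+\xi)e^{-\xi}\le1,\qquad \int_0^\infty(\beta\chi'-1)\,d\xi=2.
\end{equation}

We measure the flight time that has been wasted by the function
$$
\Lambda(t)=S(m(t))-t-\Pi(\xi(t)).
$$
Consider an interval $[t',t'']$ with $v(t')=v(t'')=0$. Let square brackets denote increments over it, and put $\zeta=[z]$. By (\ref{vz}),
\begin{equation}\label{incr}
[\Lambda]=\int\sqrt f\,dz+\int a\,dt-[\Pi].
\end{equation}

\begin{lemma}\label{desc}
If $]t',t''[$ is a descent, then
$$
[\Lambda]\ge\frac\zeta{\sqrt2}+\int_{\{\xi\le0\}}w\Big(2-\frac\beta R\Big)\Big(\sqrt{\frac R2}-\frac1V\Big)dt,
$$
where $w=-v$ and $V=\sqrt{w^2+2\chi}$. The integrand is nonnegative.
\end{lemma}

\begin{proof}
We have $\dot w\le1-Rw^2$, $\dot\xi\le-\beta w$ and $w(V-w)\le\chi$. Therefore
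$$
Rw^2+\frac d{dt}(V-\Theta)\le\frac wV\,(R\chi+1-\beta\chi')+\beta\Theta'w.
$$
At both ends $V-\Theta=\Pi$. Now apply (\ref{low})--(\ref{incr}) and the inequality $f\ge1/2$. Finally, $V\ge\sqrt{2/R}$ for $\xi\le0$.
\end{proof}

\begin{lemma}\label{asc}
If $]t',t''[$ is an ascent, then $[\Lambda]\ge c\zeta^2$. If this ascent is not a hop, then also $[\Lambda]\ge c\beta^{-3/16}\zeta$.
\end{lemma}

\begin{proof}
Put $m'=m(t')$ and $\varphi=\sqrt{1-m'}\ge1/\sqrt2$. Let $\tilde R$ and $\tilde\xi$ be the values of $R$ and $\xi$ computed with the mass frozen at $m'$. Then $\tilde R\le R$, $\tilde\xi\ge\xi$, and $\tilde\xi$ increases. Split the ascent at the first moment $t_0$ with $\tilde\xi\ge0$, taking $t_0=t''$ if there is none. Let $\zeta_1,\zeta_2$ be the increments of $z$ on the two parts, and let $v_0=v(t_0)$.

\emph{The lower part.} Put $\tau=t_0-t'$ and $I=\int_{t'}^{t_0}a\,dt$, so that $\zeta_1=v_0+\tau+I$. By (\ref{low}) and the Cauchy inequality, $\Pi(\tilde\xi)$ grows on this part by at most $\sqrt{2\tau I}$. Define
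$$
Y_1=\varphi\zeta_1+I-\sqrt{2\tau I},\qquad \theta=\frac1{2\varphi(1+\varphi)}\le\sqrt2-1.
$$
The root $\sqrt{2\tau I}$ is bounded both by $I+\tau/2$ and by $(1+\varphi)I+\theta\varphi\tau$. Hence
\begin{equation}\label{Y1}
Y_1\ge\zeta_1/5,\qquad Y_1\ge\varphi v_0+(1-\theta)\varphi\tau.
\end{equation}
We claim that also
\begin{equation}\label{Y2}
Y_1+0.3\,\Pi_0\ge v_0/\varphi.
\end{equation}
Put $\delta=v_0(1/\varphi-\varphi)=v_0m'/\varphi$. It suffices to check that $\delta-(1-\theta)\varphi\tau\le0.3\,\Pi_0$, and we may assume $v_0>0$. Then $\rho=m'\beta/2$ at $t_0$, and Lemma \ref{drag} gives
$$
\delta\le\Pi_0\sqrt{m'/2}\,/\varphi\le\Pi_0/\sqrt2.
$$
If $\tau\ge\Pi_0$, the difference in question is at most $(1-1/\sqrt2)\Pi_0$. If $\tau<\Pi_0$, then $v_0\le\tau(1/(m'-\tau)-1)$, whence $\delta\le\varphi\tau+C\Pi_0^2$. The difference is then at most
$$
\theta\delta+C\Pi_0^2\le(1-1/\sqrt2)\Pi_0+C\Pi_0^2.
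$$
As $1-1/\sqrt2<0.3$, this proves (\ref{Y2}).

\emph{The upper part.} Let $y=h(t'')-h(t_0)$. Regarding $f$ as a function of $z$, define $\Phi\ge0$ and $Y$ by
$$
\Phi^2=2\iint_{z(t_0)<z_1<z_2<z(t'')}f(z_1)\,dz_1dz_2,\qquad Y=Y_1+\Phi.
$$
Then $\Phi\ge\varphi\zeta_2$ and $Y\ge\zeta/5$. By (\ref{vz}), $dv\le f\,dz$ and $d(v^2/2+h)\le v\,dz$. Together with (\ref{Y1}) and (\ref{Y2}), this gives
$$
2y\le v_0^2+2v_0\Phi/\varphi+\Phi^2\le Y^2+0.6\,\Pi_0Y.
$$
Let $\Pi_1,\Pi_2$ be the values of $\max(\Pi_0,\Pi(\tilde\xi))$ at $t'$ and $t''$. By (\ref{up}),
$$
\Pi_2^2-\Pi_1^2\le2y+\min(2y,\Pi_0^2).
$$
The minimum is at most $1.35\,\Pi_0Y$: use its first argument if $Y\le0.75\,\Pi_0$, and its second otherwise. Since $\Pi_0\le\Pi_1$, we obtain $\Pi_2^2\le(\Pi_1+Y)^2-0.05\,\Pi_1Y$. Therefore
\begin{equation}\label{Z}
Z:=\Pi_1+Y-\Pi_2\ge\min(\Pi_1,Y)/80.
\end{equation}

\emph{Both parts together.} We have $[\Pi]\le\sqrt{2\tau I}+\Pi_2-\Pi_1$. So (\ref{incr}) gives
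$$
[\Lambda]\ge Z+\int\sqrt f\,dz-\varphi\zeta_1-\Phi.
$$
Here the change of mass enters, through the inequality $d\sqrt f/dz\ge m_T/2$. The integral over the lower part exceeds $\varphi\zeta_1$ by at least $c\zeta_1^2$. The square of the integral over the upper part exceeds $\Phi^2$ by
$$
2\iint\sqrt{f(z_1)}\,\Big(\sqrt{f(z_2)}-\sqrt{f(z_1)}\Big)dz_1dz_2\ge c\zeta_2^3.
$$
This integral is at most $\zeta_2$, so it exceeds $\Phi$ by at least $c\zeta_2^2$. Thus $[\Lambda]\ge Z+c\zeta^2$, which proves the first assertion.

If the ascent is not a hop, then $h(t')>\eta$ or $h(t'')<2\eta$. Note that $\tilde\xi/\beta=h+O(\eps^2)$. In the first case $\Pi_1\ge\beta^{-3/8}$, and by (\ref{Z})
$$
[\Lambda]\ge c\zeta^2+c\min(\zeta,\beta^{-3/8})\ge c\beta^{-3/16}\zeta.
$$
In the second case $\Pi_2\le C\beta^{-3/8}$. If $Y\ge2\Pi_2$, then $Z\ge Y/2$. Otherwise (\ref{Z}) gives $Z\ge c\beta^{-1/8}Y$.
\end{proof}

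\begin{lemma}\label{land}
The increments of $\Lambda$ on the descents between two consecutive hops add up to at least $c\eps$.
\end{lemma}

\begin{proof}
By Lemma \ref{desc}, we may assume that $z$ grows by at most $\eps$ on all these descents together. We show that one of them then penetrates deep into the atmosphere.

On a descent beginning at $t'$, put $M(t)=\int_{t'}^tRw\,ds$. Since $m$ does not increase, $M\le R/\beta$. Also $\frac d{dt}(we^M)=e^M(1-\dot z)$. Hence
\begin{equation}\label{w}
e^{-R/\beta}(t-t')-\big(z(t)-z(t')\big)\le w(t)\le t-t'.
\end{equation}
For $h\ge\eta$ we have $R\le1$. By (\ref{w}), the descents that end at such heights have total duration at most $C\eps$. They lower the rocket by at most $C\eps^2<\eta/2$. So some descent begins above $3\eta/2$ and passes the height $\eta$, at which moment $t-t'\ge\beta^{-3/8}$.

By (\ref{w}), from then on $w\ge\beta^{-7/16}-\eps\ge\beta^{-7/16}/2$ as long as $R\le\frac1{16}\beta\ln\beta$. In particular, the descent continues until $R$ reaches this value. In the range $\beta\le R\le\frac1{16}\beta\ln\beta$ we have $V\ge w\ge2\sqrt{2/R}$. The part of the integral in Lemma \ref{desc} taken over this range is therefore at least
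$$
c\int w\sqrt\rho\,dt=\frac{2c}{\beta}\int d\sqrt\rho\ge c'\eps. \qedhere
$$
\end{proof}

\begin{prop}\label{endur}
Let $v(\bar t)=0$. Then $\Lambda(\bar t)\ge\Lambda(0)\ge-C\eps$. If, in addition, $z(\bar t)\ge\frac12\ln(m_0/m_*)$ and there are $N$ hops on $[0,\bar t\,]$, then
$$
\Lambda(\bar t)-\Lambda(0)\ge c\,\min\Big(\beta^{-3/16},\ \frac1N+N\eps\Big),\qquad\text{where }\ \frac10=\infty.
$$
\end{prop}

\begin{proof}
Since $\xi(0)\le2\ln\beta$, we have $\Lambda(0)\ge-C\eps$. Almost everywhere on $\{v=0\}$ we have $\dot z=1$ and $\dot\xi<0$, so $\dot\Lambda\ge\dot z/\sqrt2$. The function $\Lambda$ is Lipschitz, so we may add the contributions of this set, of the ascents and of the descents. All of them are nonnegative.

If the hops account for at most half of $z(\bar t)$, then Lemmas \ref{desc} and \ref{asc} give the bound $c\beta^{-3/16}$. Otherwise, let $\zeta_j$ be the increment of $z$ on the $j$th hop. The hops contribute at least $c\sum\zeta_j^2\ge c'/N$. By Lemma \ref{land}, the descents contribute at least $c(N-1)\eps$. It remains to note that $1/N+(N-1)\eps\ge(1/N+N\eps)/2$.
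\end{proof}

\subsection{A trajectory with many hops}

\begin{prop}\label{constr}
There is an admissible trajectory with $h(T)\ge h_*-C\sqrt\eps$.
\end{prop}

\begin{proof}
Take $N=\lceil\eps^{-1/2}\rceil$ and $\zeta=\ln(m_0/m_*)/N$, and define $h_-$ by $\rho(h_-)=\beta\ln\beta$. We perform $N$ cycles. In each cycle the engine works at full thrust until $z$ has grown by $\zeta$, and is then switched off. The cycle ends when the rocket, after its apogee, falls to the height $h_-$. After the last cycle the remaining fuel is burnt at full thrust.

We show by induction that $|v|\le\sqrt{2/\beta}$ at each ignition. This holds at the start, where $\rho\le3\beta\ln\beta$ and $h\ge h_--2/\beta$. If it holds at a later ignition, then the fall is stopped within the time $\sqrt{2/\beta}$ and the distance $1/\beta$, because $\dot v\ge1$. So the ascent begins with $\rho\le e\beta\ln\beta$.

By Lemma \ref{drag}, the integral of $a^+$ over the cycle is at most $C\eps$. By (\ref{vz}), the velocity is then at least the velocity in vacuum from rest, minus $C\eps$. Let $\varphi$ be the value of $\sqrt f$ at the ignition, and count $t$ from this moment. Applying (\ref{apogee}) with $\zeta$ in place of $l$, we get
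$$
h(t)-h_-\ge\tfrac12\big(\varphi^2\zeta^2-(t-\zeta)^2\big)-C\eps t-2/\beta\qquad\text{for } t\ge\zeta.
$$
Since $\zeta$ is of order $\sqrt\eps$, the rocket rises at least to $h_-+c\eps$, and the cycle lasts at least $(1+\varphi)\zeta-C\eps$.

During the fall the rocket enters the layer $\beta\le\rho\le\beta\ln\beta$ with a speed $w\le C$. In this layer
$$
\frac{d(w^2)}{d(-h)}=2-2Rw^2\le-2R\,(w^2-1/\beta),
$$
and the integral of $R$ across the layer is at least $2(\ln\beta-1)$. So $w^2\le2/\beta$ at the height $h_-$, and the induction is complete.

Adding the durations, we see that the last ignition takes place at a time
$$
t_N\ge S(m_*)-C/N-CN\eps\ge S(m_*)-C\sqrt\eps.
$$
At the next zero of $v$ we have $\Pi\ge-C\eps$, so Proposition \ref{endur} gives $t_N\le S(m_*)+C\eps$. Comparing the last flight with that in vacuum in the same way, we obtain $h(T)\ge\Gamma(m_*)-C\sqrt\eps$.
\end{proof}

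\subsection{The number of hops of an optimal trajectory}

Take an optimal trajectory, and let $N$ be the number of its hops. By Proposition \ref{constr},
\begin{equation}\label{lower}
h(T)\ge h_*-C\sqrt\eps.
\end{equation}
Define $h_+$ by $\rho(h_+)=1/\beta$, so that $0\le h_+\le C\eps^2$. Let $t_*$ be the last moment at which either $h=h_+$ or a hop begins, and put $m=m(t_*)$. Then $h(t_*)\le\eta$, and $h\ge h_+$ on $[t_*,T]$.

Moreover, $0\le v(t_*)\le C\eps$. Indeed, if $v(t_*)>0$, then $t_*$ lies on an ascent and $h(t_*)=h_+$. By Lemma \ref{drag}, on this ascent $v^2\le1/\beta$ as long as $\rho\ge\beta$. The remaining distance to $h_+$ is at most $2\eps^2$, and $d(v^2)/dh\le2/m_T$.

Modify the trajectory by switching the engine off at $t_*$. Its velocity vanishes at a moment $\bar t\ge t_*$, at a height between $h_+$ and $\eta$, where $\Pi\ge0$. The number $\bar N$ of its hops on $[0,\bar t\,]$ is $N$ or $N-1$. For this trajectory put $\lambda=\Lambda(\bar t)-\Lambda(0)\ge0$. By the definition of $\Lambda$,
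$$
t_*\le S(m)-\lambda+C\eps.
$$

Return to the optimal trajectory. On $[t_*,T]$ we have $|a|\le C/\beta$. Comparison with flight in vacuum gives
\begin{equation}\label{upper}
\begin{aligned}
h(T)&\le A(m)-\tfrac12\big((T-t_*-l(m))^+\big)^2+C\eps\\
&\le\Gamma(m)-\lambda\,\nu(m)^++C\eps.
\end{aligned}
\end{equation}
By (\ref{lower}) and (\ref{upper}), $\Gamma(m)\ge h_*-C\sqrt\eps$. Hence $m\to m_*$ as $\beta\to\infty$, and $\nu(m)\ge c$. The same two inequalities now give $\lambda\le C\sqrt\eps$.

The second part of Proposition \ref{endur} applies, and $\sqrt\eps=o(\beta^{-3/16})$. Therefore
$$
2\sqrt\eps\le1/\bar N+\bar N\eps\le C\lambda\le C'\sqrt\eps.
$$
So $\bar N$ is of order $1/\sqrt\eps$, and $\lambda$ is of order $\sqrt\eps$. By (\ref{upper}), $h(T)\le h_*-c\sqrt\eps$. Together with Proposition \ref{arcs}, this proves our second result.

\begin{theorem}\label{thB}
Let $0<m_T<m_0\le1/2$, let $T$ satisfy (\ref{T12}), and define $h_*$ by (\ref{mstar}) and (\ref{hstar}). There are $\beta_0,c,C>0$, depending only on $m_0,m_T,T$, with the following property. If $\beta\ge\beta_0$ and $1/\beta\le k\le3\beta\ln\beta$, then the number $N$ of hops and the final height of every optimal trajectory of problem (\ref{probl}) satisfy
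$$
c\Big(\frac\beta{\ln\beta}\Big)^{1/4}\le N\le C\Big(\frac\beta{\ln\beta}\Big)^{1/4},\qquad
c\Big(\frac{\ln\beta}\beta\Big)^{1/4}\le h_*-h(T)\le C\Big(\frac{\ln\beta}\beta\Big)^{1/4}.
$$
Its control has at least $N$ intervals of full thrust, any two of which are separated by an interval of zero thrust. In particular, the number of switchings of optimal controls in problem (\ref{probl}) has no bound independent of the parameters.
\end{theorem}

\begin{rem}
The effect does not require flight below the launch point. For $k=3\beta\ln\beta$ the trajectory of Proposition \ref{constr} has $h\ge0$, and the estimates of this section do not use the maximum principle. So for this $k$ the bounds on $N$ and $h(T)$ also hold under the state constraint $h\ge0$.
\end{rem}

\section{Conclusion}

In the Goddard problem with constant gravity, quadratic drag, exponential atmosphere and maximal thrust exceeding the weight, ascending extremals admit a finite classification. There are exactly five types, with at most four switching points.

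In the setting of \cite{DS}, with fixed time and velocity of either sign, the same model admits no such classification. Under the assumptions of Theorem \ref{thB}, falling with the engine off and igniting again is necessary for optimality, and the number of hops is of order $(\beta/\ln\beta)^{1/4}$.

Theorem \ref{thB} is asymptotic, and we have not estimated $\beta_0$. Its upper bound concerns hops only, so a matching upper bound for all switchings remains open. It would also be interesting to describe the optimal trajectories with descents when $T$ lies outside the interval (\ref{T12}).

\end{document}
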